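\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rR}{\mathbb{R}}
\newcommand{\sr}{\mathcal{R}^{\mathrm{std}}}
\newcommand{\ar}{\mathcal{R}^{\mathrm{adv}}}
\newcommand{\bsr}{\bar{\mathcal{R}}^{\mathrm{std}}}
\newcommand{\badv}{\bar{\mathcal{R}}^{\mathrm{adv}}}
\newcommand{\ropt}{\mathcal{R}_*}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\title{The Accuracy--Robustness Frontier of Overparameterized Regression\\ over All Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
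\maketitle

\begin{abstract}
Hao and Zhang showed that benign overfitting can make the adversarial risk diverge although the target is robust, and that under further conditions no ridge estimator is both robust and as accurate as the min-norm interpolator. We determine the trade-off over all learning algorithms, up to universal constants, for Gaussian regression with a general spectrum and an unknown eigenbasis. (i) For algorithms that return a linear predictor, we obtain a necessary and sufficient condition for a given accuracy to force diverging adversarial risk. (ii) The accuracy of the min-norm interpolator does not force it: a spectral estimator matches the best ridge estimator while keeping a norm of the order of the target's. At higher accuracy, a trade-off can hold for every algorithm. (iii) For arbitrary nonlinear predictors, the frontier obeys the same formula with one weight replaced by its logarithm. In particular, there are benign overfitting problems with a robust target on which every algorithm with a polynomial learning rate has diverging adversarial risk.
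\end{abstract}

\section{Introduction}

An overparameterized linear model can interpolate noisy labels and still predict well \citep{bartlett,tsigler}. \citet{hao} found that such a model can be very sensitive to small $\ell_2$ perturbations of the test input, even when the target $\theta$ has bounded norm. Their Theorem~1 shows that the adversarial risk of the min-norm interpolator $\hat\theta_0$ diverges. Their Theorem~2 shows that ridge regularization does not repair this: under an additional three-part condition on the spectrum and the target, every ridge estimator $\hat\theta_\lambda$ satisfies
\begin{equation}\label{eq:hz}
\frac{\sr(\hat\theta_\lambda)}{\|\theta\|^2\,\sr(\hat\theta_0)}+\frac{\ar_\alpha(\hat\theta_\lambda)}{\alpha^2}\longrightarrow\infty .
\end{equation}
Here $\sr$ is the standard risk and $\ar_\alpha$ is the adversarial risk at budget $\alpha$.

This result concerns one family of estimators and one level of accuracy, and its condition is only known to be sufficient. It leaves open whether the conflict comes from ridge regression or from the learning problem. We settle this by computing the minimax value of $\ar_\alpha+\omega\sr$ as a function of the budget $\alpha$ and the weight $\omega$. The answer involves the bias curve $F(s)$ of the target, which is the order of the population ridge bias at level $s$, and the implicit regularization $\kappa$ produced by the small eigenvalues.

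\paragraph{Main contribution.}
\begin{itemize}
\item Theorem~\ref{thm:linear} gives matching upper and lower bounds over all algorithms that return a linear predictor. For a bounded target, an attainable standard risk $r$ forces $\ar_\alpha/\alpha^2\to\infty$ if and only if $F(\sqrt{\kappa r})/r\to\infty$. The three-part condition is not needed.
\item Theorem~\ref{thm:ridge} shows that \eqref{eq:hz} is specific to ridge regression. A trade-off for all estimators nevertheless appears when the benchmark is the optimal standard risk, already in an example of \citet{hao}.
\item Theorem~\ref{thm:all} gives matching bounds when the output may be any measurable function. The lower bound thus covers kernel methods and trained networks of any width and depth.
\end{itemize}
The lower bound rests on a geometric observation. Suppose that the signal lies along an eigenvector with eigenvalue $s\ll\kappa$. A typical displacement along it has length $\sqrt s$, but its projection on the span of the training inputs has length only about $s/\sqrt\kappa$. A learner who does not know the eigenbasis must rely on this projection, so an attacker can imitate the displacement with budget $s/\sqrt\kappa$. This mechanism does not involve label noise or interpolation.

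\section{Related works}

\paragraph{Implicit bias.} Small eigenvalues add a nearly scalar term to the Gram matrix, which acts as a ridge penalty. It can be offset by a negative penalty \citep{kobak,tsigler} or by correcting the sample eigenvalues \citep{yata}. Our upper bounds use a version of the de-floored principal component regression of \citet{zhao}, who studies its standard risk. The estimator is therefore not new. We bound its risk and norm jointly and show that its path attains the frontier. \citet{kim} compare ordinary principal component regression with other spectral filters.

\paragraph{Benign overfitting.} We use the split of the spectrum into a head and a tail, and the leave-one-column-out calculations, of \citet{bartlett} and \citet{tsigler}. The norms of interpolators and near-interpolators are studied by \citet{koehler} and \citet{wang}. After \citet{hao}, \citet{peng} proved adversarial lower bounds for all interpolators in nonparametric regression, and \citet{hou} studied neural tangent kernel interpolants. Those lower bounds quantify the damage done by overfitting, whereas our main bounds also apply to algorithms that do not overfit.

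\paragraph{Adversarial robustness.} When the distribution is known, the frontier among linear predictors was computed by \citet{javanmard} for isotropic features, and by \citet{dohmatob} up to constants for general covariance; see also \citet{scetbon}. \citet{bahmani} proves population trade-offs for general predictors. \citet{xing} give minimax rates for estimating the robust linear model when the covariance is well conditioned and the problem is low-dimensional or sparse. In classification with $\ell_\infty$ attacks, \citet{schmidt} show that robustness can require more data, and \citet{tsipras} obtain a trade-off by shifting weak features. Our lower bound combines a shift of this kind with the classical Hunt--Stein averaging argument; see \citet{ng} for lower bounds from rotation invariance.

Compared with these works, our bounds (i) hold at finite $n$ for general overparameterized spectra, (ii) apply to every algorithm, and (iii) match along the trade-off curve.

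\section{Preliminaries}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_A^2=v^TAv$, and $\mu_j(A)$ for the $j$-th largest eigenvalue. Unless stated otherwise, $c,C,C_0,C_1,n_0$ and the constants in $\lesssim,\gtrsim,\asymp$ are universal.

\subsection{Estimators in the linear model}

Fix $n_0\le n<p<\infty$, $\sigma>0$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$. An \emph{instance} is a pair $(U,\vartheta)$ with $U$ orthogonal and $\vartheta\in\rR^p$. The sample $(X,y)\in\rR^{n\times p}\times\rR^n$ consists of $n$ independent copies of
\[
x=U\Lambda^{1/2}\eta,\qquad y=x^TU\vartheta+\epsilon,
\]
where $\eta\sim N(0,I_p)$ and $\epsilon\sim N(0,\sigma^2)$ are independent.

An \emph{algorithm} is a Borel map $\hat f(X,y;x)$, which may use an independent random seed. It is a \emph{linear-output} algorithm if $\hat f(x)=x^T\hat\theta$, with $\hat\theta$ an arbitrary function of the data. With $K=XX^T$, the ridge estimator is $\hat\theta_\lambda=X^T(K+n\lambda I)^{-1}y$. The de-floored estimator with cutoff $s>0$ is
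\begin{equation}\label{eq:est}
\tilde\theta_s=X^TG^\dagger\Pi y,\qquad G=K-\mu_n(K)I,
\end{equation}
where $\Pi$ projects on the eigenvectors of $G$ with eigenvalue larger than $ns$. We set $\tilde\theta_\infty=0$.

\subsection{Performance measures}

For an independent test input $x$, let
\[
\sr(\hat f)=\E\big(\hat f(x)-x^TU\vartheta\big)^2,\qquad
\ar_\alpha(\hat f)=\E\sup_{\|\delta\|\le\alpha}\big(\hat f(x+\delta)-x^TU\vartheta\big)^2 .
\]
The expectations include $X$, whereas \citet{hao} condition on it. For a linear output the supremum equals $(|x^T(\hat\theta-U\vartheta)|+\alpha\|\hat\theta\|)^2$, so
\begin{equation}\label{eq:sandwich}
\sr+\alpha^2\E\|\hat\theta\|^2\le\ar_\alpha\le2\big(\sr+\alpha^2\E\|\hat\theta\|^2\big).
\end{equation}

\subsection{Data assumptions and effective scales}

Fix a reference target $\theta\ne0$. Define
\[
F_\vartheta(s)=\sum_i\lambda_i\vartheta_i^2\min\Big\{1,\frac{s^2}{\lambda_i^2}\Big\},\qquad
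\Phi_\vartheta(\beta)=\sum_i\vartheta_i^2\min\{\lambda_i,\beta^2\},
\]
and write $F=F_\theta$, $\Phi=\Phi_\theta$. The function $F$ is continuous and nondecreasing, and $F(s)/s^2$ is nonincreasing. Hence $F(Cs)\le C^2F(s)$ for $C\ge1$, and $F(s+s')\lesssim F(s)+F(s')$. Also $F(\beta^2)\le\Phi(\beta)\le\beta^2\|\theta\|^2$.

Throughout, $\sup$ without a subscript ranges over all orthogonal $U$ and all $\vartheta$ in
\[
\Theta=\{\vartheta: F_\vartheta(s)\le F(s)\text{ for all }s>0\}.
\]
This class contains the sign flips of $\theta$, over which \citet{hao} average. Algorithms may know $\Lambda,\theta,\sigma$. Termwise integration gives $\int_0^\infty F_\vartheta(s)s^{-2}ds=2\|\vartheta\|^2$ and $\Phi_\vartheta(\beta)\le\beta^2\int_{\beta^2}^\infty F_\vartheta(s)s^{-2}ds\le2\Phi_\vartheta(\beta)$. Therefore
\begin{equation}\label{eq:class}
\|\vartheta\|\le\|\theta\|,\qquad\Phi_\vartheta\le2\Phi\qquad(\vartheta\in\Theta).
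\end{equation}
In particular, every target in the class is at least as robust as $\theta$.

Let $k=\lfloor n/2\rfloor$ and $d(s)=\#\{i:\lambda_i>s\}$. We use the scales
\[
\kappa=\frac1n\sum_{i>k}\lambda_i,\qquad \rho^2=\frac1n\sum_{i>k}\lambda_i^2,\qquad
s_*=\min\Big\{s>0:F(s)\ge\frac{2\sigma^2d(s)}n\Big\}.
\]
The minimum exists because $d$ is right-continuous. Finally, put
\begin{equation}\label{eq:psi}
s_0=\max\{s_*,\rho\},\qquad\ropt=F(s_0),\qquad\Psi(\beta)=\Phi(\beta)+F(\beta\sqrt\kappa).
\end{equation}

\section{Main results for linear model}

Our main results need one condition. It asks that the bias at the level of the $(n/2)$-th eigenvalue be at most the noise variance.

\begin{condition}\label{cond}
$F(\lambda_{k+1})\le\sigma^2$.
\end{condition}

For $s<\lambda_{k+1}$ we have $2d(s)/n>1$, so Condition~\ref{cond} implies $s_*\ge\lambda_{k+1}$.

\begin{remark}\label{rem:hz}
Let $k^*$ be the critical index of \citet{bartlett} and $\kappa^*=n^{-1}\sum_{i>k^*}\lambda_i$. The hypotheses of both main theorems of \citet{hao} include
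\[
k^*=o(n),\qquad\sum_{i>k^*}\lambda_i^2=o\big(n(\kappa^*)^2\big),\qquad\kappa^*=o(\sigma^2).
\]
The first two give $\lambda_{k+1}=o(\kappa^*)$ and, by Cauchy--Schwarz, $\kappa=(1-o(1))\kappa^*$. If $\|\theta\|$ is bounded, then $F(\lambda_{k+1})\le\lambda_{k+1}\|\theta\|^2=o(\sigma^2)$. Thus for a robust target their hypotheses imply Condition~\ref{cond} and $\kappa/\lambda_{k+1}\to\infty$.
\end{remark}

\subsection{Adversarial vulnerability of overfitted estimators}

We first record that the divergence in their Theorem~1 extends to every linear predictor that overfits. This is an elementary Rademacher-type calculation, in the spirit of \citet{koehler}.

\begin{proposition}\label{prop:overfit}
Fix any matrix $X$, and let $y=X\vartheta+\epsilon$ with $\E\epsilon=0$ and $\E\epsilon\epsilon^T=\sigma^2I$. For $j<n$, let $X_{>j}\neq0$ be $X$ without its first $j$ columns. Every estimator with training error $\mathcal T=\E\|y-X\hat\theta\|^2/n$ satisfies
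\[
\E\|\hat\theta\|^2\ge\frac{n(n-j)}{\|X_{>j}\|_F^2}\Big(\sigma\sqrt{1-j/n}-\sqrt{\mathcal T}\Big)_+^2 .
\]
\end{proposition}
\begin{proof}
Let $Q$ be an orthogonal projection of rank $n-j$ that annihilates the first $j$ columns. By Cauchy--Schwarz,
\[
\sigma^2(n-j)=\E\,\epsilon^TQ(y-X\hat\theta)+\E\,\epsilon^TQX\hat\theta
\le\sigma\sqrt{(n-j)n\mathcal T}+\sigma\|X_{>j}\|_F(\E\|\hat\theta\|^2)^{1/2}.\qedhere
\]
\end{proof}
In the eigenbasis, $\E\|X_{>k^*}\|_F^2=n^2\kappa^*$. So in the setting of Remark~\ref{rem:hz}, a training error below a fixed fraction of $\sigma^2$ forces the adversarial risk, conditional on $X$, to diverge in probability. We now drop the requirement that the estimator overfit.

\subsection{Trade-off for all estimators}

\begin{theorem}\label{thm:linear}
Assume Condition~\ref{cond}. For all $\alpha\ge0$ and $\omega\ge1$,
\[
\inf_{\text{linear-output}}\ \sup\ \big(\ar_\alpha+\omega\sr\big)\ \asymp\ \omega\ropt+\omega\,\Psi\Big(\frac\alpha{\sqrt\omega}\Big).
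\]
With $\beta=\alpha/\sqrt\omega$, the upper bound is attained by $\tilde\theta_s$ at $s=C_0s_0+\beta^2+\beta\sqrt\kappa$ if $s_0<\lambda_1$, and at $s=\infty$ otherwise.
\end{theorem}

The case $\alpha=0$ identifies $\ropt$ as the optimal standard risk. The term $\Phi$ is the population cost of robustness, known from \citet{dohmatob}. The term $F(\beta\sqrt\kappa)$ is the additional cost of learning a robust predictor from $n$ samples. The theorem determines the whole frontier: risks $r\le a$ are simultaneously attainable, up to constants, exactly when the right side at $\omega=a/r$ is $O(a)$.

Taking $\omega=\alpha^2/r$ evaluates the functional in \eqref{eq:hz} for any benchmark $r$.

\begin{corollary}\label{cor:iff}
Assume Condition~\ref{cond}. For $0<r\le\alpha^2$,
\[
\inf_{\text{linear-output}}\ \sup\Big(\frac{\sr}r+\frac{\ar_\alpha}{\alpha^2}\Big)\asymp\frac{\ropt}r+\frac{\Phi(\sqrt r)}r+\frac{F(\sqrt{\kappa r})}r .
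\]
The middle term is at most $\|\theta\|^2$. Hence, along a sequence with $\|\theta\|=O(1)$ and $\ropt=O(r)$, the left side diverges if and only if $F(\sqrt{\kappa r})/r\to\infty$.
\end{corollary}

The next theorem locates ridge regression relative to this frontier.

\begin{theorem}\label{thm:ridge}
Assume Condition~\ref{cond} and $\kappa\ge C_1\lambda_{k+1}$. At the target $\theta$, every $\lambda\ge0$ gives
\begin{equation}\label{eq:ridge}
\sr(\hat\theta_\lambda)\gtrsim F(s_*+\kappa+\lambda),\qquad\E\|\hat\theta_\lambda\|^2\gtrsim\frac{\sigma^2\kappa}{(\kappa+\lambda)^2}.
\end{equation}
On the other hand, there is a cutoff $s$ such that
\[
\sup\sr(\tilde\theta_s)\lesssim F(s_*+\kappa)\lesssim\inf_{\lambda\ge0}\sr(\hat\theta_\lambda),\qquad\sup\E\|\tilde\theta_s\|^2\lesssim\|\theta\|^2 .
\]
\end{theorem}

Bounds of the form \eqref{eq:ridge} are due to \citet{tsigler} and \citet{hao}; we include a short proof for our notion of risk. The second statement shows that, if $\|\theta\|\asymp1$ and $\sr(\hat\theta_0)=O(\alpha^2)$, the left side of \eqref{eq:hz} stays bounded once $\hat\theta_\lambda$ is replaced by $\tilde\theta_s$.

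\begin{example}\label{ex:one}
Take the second example of \citet{hao}, with the logarithm shifted to be nonzero at $i=1$:
\[
\lambda_i=\frac1i,\qquad\theta_i^2=\frac1{i\log^3(i+1)},\qquad p=\lfloor e^{n^{3/4}}\rfloor,\qquad\sigma^2=\frac1{\log n}.
\]
Here $\kappa\asymp n^{-1/4}$, $\rho\asymp1/n$, and $F(s)\asymp s/\log^3n$ for $n^{-2}\le s\le n^{-1/20}$. It follows that $s_0\asymp n^{-1/2}\log n$ and $\ropt\asymp n^{-1/2}\log^{-2}n$.

Let $\alpha=1$ and $C\ropt\le r\le n^{-1/8}$. Among linear-output algorithms with $\sup\sr\le r$, the smallest worst-case adversarial risk has order
\[
1+\frac{n^{-1/4}}{r\log^6n}.
\]
For the lower bound, Theorem~\ref{thm:linear} and \eqref{eq:sandwich} give $r+\beta^2\sup\E\|\hat\theta\|^2\gtrsim\Psi(\beta)$; take $\beta^2=Cr$ and then $\beta\sqrt\kappa=Cr\log^3n$. For the upper bound, take $s=cr\log^3n$ in Theorem~\ref{thm:upper} below. Together with \eqref{eq:ridge}, this gives the following best standard risks.
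\begin{center}
\begin{tabular}{lll}
\toprule
& adversarial risk $O(1)$ & no constraint\\
\midrule
ridge estimators & $\gtrsim n^{-1/8}\log^{-7/2}n$ & $\gtrsim n^{-1/4}\log^{-3}n$\\
all linear-output algorithms & $\asymp n^{-1/4}\log^{-6}n$ & $\asymp n^{-1/2}\log^{-2}n$\\
\bottomrule
\end{tabular}
\end{center}
Every rate-optimal linear-output algorithm has worst-case adversarial risk $\gtrsim n^{1/4}\log^{-4}n$.
\end{example}

Gaussian covariates are not essential for Theorem~\ref{thm:linear}.

\begin{proposition}\label{prop:subg}
Let $\eta$ have independent, centered, unit-variance, $\sigma_x$-subgaussian coordinates, and let all constants depend on $\sigma_x$. Then the lower bound of Theorem~\ref{thm:linear} still holds. If the coordinates are also identically distributed, its upper bound holds at each instance for the risks conditional on $X$, with probability at least $1-Ce^{-cn}$.
\end{proposition}

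\textbf{Discussion on the unknown eigenbasis.} If $U$ were known, one could project an accurate estimator on the ball of radius $\|\theta\|$ in the norm $\|\cdot\|_{U\Lambda U^T}$. This bounds the norm without increasing the standard risk, so some uncertainty about $U$ is necessary for a trade-off of this kind.

Many algorithms have risks that do not depend on $U$. Examples are gradient descent from zero, $\ell_2$ adversarial training, rotation-invariant kernels, and fully connected networks trained by gradient descent from isotropic Gaussian weights. For them, parts (a)--(c) of Theorem~\ref{thm:lower} below hold at the single instance $(I,\theta)$.

\section{Extension to arbitrary predictors}

For a nonlinear predictor \eqref{eq:sandwich} has no analogue, since a large gradient need not produce a large change over a ball of radius $\alpha$. The frontier changes as follows.

\begin{theorem}\label{thm:all}
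Assume Condition~\ref{cond}. Let $\alpha\ge0$, $1\le\omega\le e^n$ and $L=1+\log\omega$. Then
\[
\inf_{\text{all algorithms}}\ \sup\ \big(\ar_\alpha+\omega\sr\big)\ \asymp\ \omega\ropt+L\,\Psi\Big(\frac\alpha{\sqrt L}\Big).
\]
\end{theorem}

At $\omega=1$ the two theorems agree. The minimax adversarial risk therefore has order
\[
\ropt+\Phi(\alpha)+F(\alpha\sqrt\kappa),
\]
and a linear predictor attains it. For instance, take $\alpha=n^{-1/4}$ in Example~\ref{ex:one}. The target has adversarial risk of order $\alpha^2$, and $\ropt=o(\alpha^2)$. Yet every algorithm has $\sup\ar_\alpha\gtrsim\alpha^2n^{1/8}\log^{-3}n$.

When accuracy has a large weight, nonlinearity replaces $\omega$ by $1+\log\omega$ in the second term. This can soften the trade-off greatly, but does not always remove it, even at a fixed budget.

\begin{example}\label{ex:two}
Let $\ell=\log n$, $p=n^2+2$, $\sigma=\alpha=1$, $\theta=e_1+e_2$, and
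\[
\lambda_1=1,\qquad\lambda_2=\ell^{-3/4},\qquad\lambda_3=\dots=\lambda_p=\frac1{n\sqrt\ell}.
\]
The benign overfitting condition of \citet{hao} holds with $k^*=1$, and the target has adversarial risk $2$. We have $\kappa\asymp\ell^{-1/2}$ and $\ropt\asymp1/n$. By Theorem~\ref{thm:ridge}, some estimator has vanishing standard risk and bounded adversarial risk.

Now fix $\varepsilon>0$ and take $\omega=n^\varepsilon$. With constants depending on $\varepsilon$, we have $L\asymp\ell$ and $\sqrt{\kappa/L}\asymp\lambda_2$, so $L\Psi(1/\sqrt L)\asymp\ell^{1/4}$. Thus, for every algorithm and all large $n$,
\[
\sup\sr\le n^{-\varepsilon}\quad\Longrightarrow\quad\sup\ar_1\ge c_\varepsilon(\log n)^{1/4}.
\]
Taking $\omega=n\ell^{1/4}$ shows that this order is attained with standard risk $O(1/n)$.
\end{example}

\section{Outline of the argument}

\subsection{Technical theorems}

Both statements below assume Condition~\ref{cond}. They are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

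\begin{theorem}\label{thm:upper}
Suppose that $s_0<\lambda_1$ and $s\ge C_0s_0$. At every instance with $\vartheta\in\Theta$,
\[
\sr(\tilde\theta_s)\lesssim F(s),\qquad
\E\|\tilde\theta_s\|^2\lesssim\sum_{\lambda_i>s}\vartheta_i^2+\frac{s+\kappa}{s^2}F(s).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For any algorithm, let $\bsr$ and $\badv_\alpha$ be its risks at $(U,\theta)$, averaged over a Haar-distributed $U$. Let $1\le t\le2\sqrt n$.
\begin{enumerate}
\item[(a)] $\badv_\alpha+e^{t^2}\bsr\gtrsim t^2\Phi(\alpha/t)$.
\item[(b)] If $\kappa\ge C_1\lambda_{k+1}$, then $\badv_\alpha+e^{t^2}\bsr\gtrsim t^2F(\alpha\sqrt\kappa/t)$.
\item[(c)] If $\rho\ge C_1\lambda_{k+1}$, then $\bsr\gtrsim F(\rho)$.
\item[(d)] $\sup\sr\gtrsim F(s_*)$.
\end{enumerate}
\end{theorem}

\subsection{Deduction of the main theorems}\label{sec:deduce}

\paragraph{Lower bound in Theorem~\ref{thm:all}.} If $\rho<C_1\lambda_{k+1}$, then $\rho\le C_1s_*$ and $F(\rho)\lesssim F(s_*)$. So (c) and (d) always give $\sup\sr\gtrsim\ropt$. Next apply (a) and (b) with $t^2=L$, for which $e^{t^2}=e\omega$, and put $\beta=\alpha/t$. If (b) does not apply, then $\kappa\le C_1s_*$ and
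\[
F(\beta\sqrt\kappa)\le F(\beta^2)+F(\kappa)\lesssim\Phi(\beta)+\ropt .
\]
Since $L\le\omega$, the bound follows in both cases.

\paragraph{Lower bound in Theorem~\ref{thm:linear}.} With $\beta=\alpha/\sqrt\omega$, \eqref{eq:sandwich} gives
\[
\ar_\alpha+\omega\sr\ge\omega\big(\sr+\beta^2\E\|\hat\theta\|^2\big)\ge\tfrac\omega3\big(\ar_\beta+\sr\big).
\]
Apply the preceding bound with budget $\beta$ and weight $1$.

\paragraph{Upper bounds.} If $s_0\ge\lambda_1$, both risks of the zero predictor equal $\|\vartheta\|_\Lambda^2\le\ropt$. This proves the upper bounds of Theorems~\ref{thm:linear} and~\ref{thm:all} in that case. Otherwise, for any $\beta\ge0$ let $s=C_0s_0+\beta^2+\beta\sqrt\kappa$. Then $\beta^2(s+\kappa)\le2s^2$ and $\beta^2\sum_{\lambda_i>s}\vartheta_i^2\le\Phi_\vartheta(\beta)$. Theorem~\ref{thm:upper} and \eqref{eq:class} yield
\begin{equation}\label{eq:tuned}
F(s)+\sr(\tilde\theta_s)+\beta^2\E\|\tilde\theta_s\|^2\lesssim\ropt+\Psi(\beta).
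\end{equation}
With $\beta=\alpha/\sqrt\omega$ and \eqref{eq:sandwich}, this proves Theorem~\ref{thm:linear}. For Theorem~\ref{thm:all} we add a clipped correction to $\tilde\theta_s$. That step and the remaining proofs are in Appendix~\ref{app:rest}.

\section{Conclusion and discussion}

Overparameterized regression has two separate sources of adversarial vulnerability. Fitting noise inflates the norm, and this can be avoided while keeping the accuracy of the best ridge estimator up to a constant. Learning directions of variance below $\kappa$ without knowing the eigenbasis also inflates the adversarial risk, and no algorithm avoids this.

Our bounds hold up to constants, and the nonlinear results use Gaussian covariates. The cutoff and the clipping level are tuned using $\Lambda,\theta,\sigma$. Data-driven tuning, exact constants and other attack norms remain to be studied.

\appendix

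\section{Technical lemmas from prior works}

\begin{lemma}[see \citealp{bartlett}]\label{lem:gram}
Let $z_i$ be independent $N(0,I_N)$ vectors, $\gamma_i\ge0$ and $u\ge1$. With probability at least $1-2e^{-uN}$,
\[
\Big\|\sum_i\gamma_i(z_iz_i^T-I)\Big\|\le Cu\Big(\sqrt{N\textstyle\sum_i\gamma_i^2}+N\max_i\gamma_i\Big).
\]
The same holds for independent, centered, unit-variance subgaussian entries, with $C$ depending on $\sigma_x$.
\end{lemma}
This is Bernstein's inequality with a union bound over a $1/4$-net of the sphere of size $9^N$.

\begin{lemma}[\citealp{halko}, Proposition 10.4]\label{lem:smin}
If $Z$ is an $n\times k$ standard Gaussian matrix with $n-k\ge4$, then for $u\ge1$,
\[
\Prob\Big(\|Z^\dagger\|\ge\frac{e\sqrt n}{n-k+1}\,u\Big)\le u^{-(n-k)}.
\]
\end{lemma}

In the rest of the appendix $U=I$, and the $i$-th column of $X$ is $\sqrt{\lambda_i}z_i$. Subscripts $H$ and $T$ denote the coordinates $i\le k$ and $i>k$. Write
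\[
X_H=Z\Lambda_H^{1/2},\qquad K_H=X_HX_H^T,\qquad K_T=\sum_{i>k}\lambda_iz_iz_i^T,\qquad S=X_T\Lambda_TX_T^T=\sum_{i>k}\lambda_i^2z_iz_i^T .
\]
Note that $\rho^2\le\kappa\lambda_{k+1}$. For a large enough $C_1\ge30$, Lemma~\ref{lem:gram} shows that each of the following holds with probability at least $0.99$:
\begin{align}
\tfrac12n\kappa I\preceq K_T&\preceq2n\kappa I&&\text{if }\kappa\ge C_1\lambda_{k+1},\label{eq:KT}\\
S&\succeq\tfrac12n\rho^2I&&\text{if }\rho\ge C_1\lambda_{k+1}.\label{eq:S}
\end{align}
Statement \eqref{eq:KT} also holds for the tail Gram matrix of $n+1$ inputs, and after any one fixed term is deleted from $K_T$.

We also let $\bar d=\#\{i:\lambda_i\ge s_*\}\ge1$. Letting $s\uparrow s_*$ in the definition of $s_*$ gives
\begin{equation}\label{eq:dbar}
F(s_*)\le2\sigma^2\bar d/n .
\end{equation}

\section{Proof for Theorem~\ref{thm:upper}}\label{app:upper}

The estimator is rotation equivariant, so we may take $U=I$.

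\textbf{Step 1: control of the design.} Let $\xi\ge1$ be the smallest number such that
\[
\frac n\xi I\preceq Z^TZ\preceq\xi nI,\quad\|K_T-n\kappa I\|\le\xi ns_0,\quad\|S\|\le\xi ns_0^2,\quad\|X_T\vartheta_T\|^2\le\xi n\|\vartheta_T\|_\Lambda^2 .
\]
Recall that $s_0\ge\max\{\rho,\lambda_{k+1}\}$. Lemmas~\ref{lem:gram} and~\ref{lem:smin} and the $\chi^2_n$ tail bound give $\Prob(\xi>Cu)\le Cu^{-n/4}$ for $u\ge1$. So for a universal $\xi_0$ we have $\E\xi^{12}\lesssim1$ and $\Prob(\xi>\xi_0)\le e^{-2n}$. In particular,
\begin{equation}\label{eq:xi}
\E\xi^6\lesssim1,\qquad\E\big[\xi^61\{\xi>\xi_0\}\big]\lesssim e^{-n}.
\end{equation}
Set $C_0=3\xi_0$. Since $K_H$ is positive semidefinite and singular, $|\mu_n(K)-n\kappa|\le\xi ns_0$. Hence
\[
G=K_H+\Delta,\qquad\|\Delta\|\le2\xi ns_0 .
\]

Let $W=G^\dagger\Pi$, so that $\|W\|\le1/(ns)$ and $GW=\Pi$. Take $v\in\rR^n$ and $a=Wv$. Then $K_Ha=\Pi v-\Delta a$. Also $\|q\|_\Lambda\le\sqrt{\xi/n}\,\|X_Hq\|$ for every head vector $q$. Treating head and tail separately, we obtain for any $\zeta\in\rR^p$
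\begin{align}
\|X^Ta-\zeta\|_\Lambda&\le\sqrt{\xi/n}\,\|\Pi v-X_H\zeta_H\|+3\xi^{3/2}\sqrt n\,s\|a\|+\|\zeta_T\|_\Lambda,\label{eq:det1}\\
\|X^Ta\|^2&\le a^TGa+n(\kappa+\xi s)\|a\|^2.\label{eq:det2}
\end{align}
Decompose $\tilde\theta_s=w+\nu$, where $w=X^TWX\vartheta$ and $\nu=X^TW\epsilon$.

\textbf{Step 2: the signal part.} Split $\vartheta=\vartheta^++\vartheta^-$ according to whether $\lambda_i>s$ or not. Since $s\ge\lambda_{k+1}$, the vector $\vartheta^+$ lies in the head. Put $b=Z(Z^TZ)^{-1}\Lambda_H^{-1/2}\vartheta^+$. Then $X_H^Tb=\vartheta^+$ and
\[
\|b\|^2\le\frac\xi n\sum_{\lambda_i>s}\frac{\vartheta_i^2}{\lambda_i}\le\frac{\xi F(s)}{ns^2},\qquad\|\vartheta_T\|_\Lambda^2\le\|\vartheta^-\|_\Lambda^2\le F(s).
\]
Consequently
\[
X\vartheta=Gb+e,\qquad e=X\vartheta^--\Delta b,\qquad\|e\|\le4\xi^{3/2}\sqrt{nF(s)}.
\]
For $v=X\vartheta$ we have $a=\Pi b+We$, and therefore
\begin{gather*}
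\|a\|^2\lesssim\frac{\xi^3F(s)}{ns^2},\qquad
\|\Pi v-X_H\vartheta_H\|\le ns\|b\|+\|e\|+\|X_T\vartheta_T\|\lesssim\xi^{3/2}\sqrt{nF(s)},\\
a^TGa\le2b^TGb+2e^TWe\le2\|\vartheta^+\|^2+C\xi^3F(s)/s .
\end{gather*}
Substituting in \eqref{eq:det1} with $\zeta=\vartheta$, and in \eqref{eq:det2}, gives
\begin{equation}\label{eq:signal}
\|w-\vartheta\|_\Lambda^2\lesssim\xi^6F(s),\qquad\|w\|^2\lesssim\|\vartheta^+\|^2+\xi^4\frac{s+\kappa}{s^2}F(s).
\end{equation}

\textbf{Step 3: the noise part.} Let $m$ be the rank of $\Pi$. Apply \eqref{eq:det1} and \eqref{eq:det2} with $v=\epsilon$ and $\zeta=0$. Since $\|a\|\le\|\Pi\epsilon\|/(ns)$ and $a^TGa\le\|\Pi\epsilon\|^2/(ns)$,
\[
\E[\|\nu\|_\Lambda^2\mid X]\lesssim\xi^3\frac{\sigma^2m}n,\qquad
\E[\|\nu\|^2\mid X]\lesssim\xi\,\frac{s+\kappa}{s^2}\cdot\frac{\sigma^2m}n .
\]
For $j=d(s_0)+1\le k+1$, Weyl's inequality gives $\mu_j(G)\le\xi n\lambda_j+2\xi ns_0\le3\xi ns_0$. Thus $m\le d(s_0)$ whenever $\xi\le\xi_0$, and $m\le n$ always. Because $s_0<\lambda_1$ we have $d(s_0)\ge1$, so \eqref{eq:xi} gives $\E[\xi^3m]\lesssim d(s_0)$. Finally $\sigma^2d(s_0)/n\le\ropt$, by the definition of $s_*$. Hence
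\begin{equation}\label{eq:noise}
\E\|\nu\|_\Lambda^2\lesssim\ropt,\qquad\E\|\nu\|^2\lesssim\frac{s+\kappa}{s^2}\ropt .
\end{equation}
Since $\ropt\le F(s)$, the theorem follows from \eqref{eq:xi}, \eqref{eq:signal} and \eqref{eq:noise}.\qed

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Symmetrization and a shift lemma}

We may assume that the risks being bounded are finite and, in (a) and (b), that $\alpha>0$. Define
\[
f(X,y;x)=\E_U\,\hat f(XU^T,y;Ux),
\]
averaging also over the random seed. Set $f=0$ where the integral is not absolutely convergent. If $(X,y)$ is drawn from $(I,\theta)$, then $(XU^T,y)$ is drawn from $(U,\theta)$. By Jensen's inequality, the risks of $f$ at $(I,\theta)$ are at most $\bsr$ and $\badv_\alpha$. It therefore suffices to bound the risks of $f$ at this instance.

Let $P$ project on the row space of $X$, and let $P^\perp=I-P$. If an orthogonal matrix $O$ fixes the rows of $X$, the substitution $U\mapsto UO$ shows that $f(Ox)=f(x)$. Thus, given the data,
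\begin{equation}\label{eq:inv}
f(x)\text{ depends on $x$ only through }(Px,\|P^\perp x\|).
\end{equation}

\begin{lemma}\label{lem:shift}
Let $h$ be deterministic, with $\|h\|_{\Lambda^{-1}}\le1$ and $D=\theta^Th>0$. Suppose that, with probability at least $3/4$ over the data and $x$, there is $x'$ with $\|x'-x\|\le\alpha$ and $f(x')=f(x+th)$. Then $\ar_\alpha(f)+e^{t^2}\sr(f)\ge t^2D^2/64$.
\end{lemma}
\begin{proof}
We may assume $e^{t^2}\sr(f)\le t^2D^2/64$. By Markov's inequality, $|f(x)-\theta^Tx|>tD/2$ has probability at most $e^{-t^2}/16$. The density of $N(th,\Lambda)$ relative to $N(0,\Lambda)$ has second moment at most $e^{t^2}$. By Cauchy--Schwarz,
\[
\Prob\big(|f(x+th)-\theta^Tx-tD|>tD/2\big)\le1/4 .
\]
So with probability at least $1/2$ we have $f(x')-\theta^Tx\ge tD/2$, and $\ar_\alpha(f)\ge t^2D^2/8$.
\end{proof}

For $s>0$ define $h^s$ by $h_i^s=\lambda_i\theta_i\min\{1,s^2/\lambda_i^2\}/\sqrt{F(s)}$. Termwise comparison with $F(s)$ gives
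\begin{equation}\label{eq:h}
\theta^Th^s=\sqrt{F(s)},\qquad\|h^s\|_{\Lambda^{-1}}\le1,\qquad\|h^s\|_\Lambda\le s,\qquad\|h^s\|^2\le s .
\end{equation}
By Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:Xh}
\|Xh^s\|^2\le100ns^2 .
\end{equation}

\subsection{Part (a)}

Let $\beta=\alpha/t$ and $h_i=\theta_i\min\{\lambda_i,\beta^2\}/\sqrt{\Phi(\beta)}$. Then $\theta^Th=\sqrt{\Phi(\beta)}$, $\|h\|_{\Lambda^{-1}}\le1$ and $\|h\|\le\beta$. Apply Lemma~\ref{lem:shift} with $x'=x+th$.

\subsection{Part (b)}

Let $s=c\alpha\sqrt\kappa/t$, with $c$ chosen below, and let $h=h^s$. Work on the event that \eqref{eq:Xh} holds and that \eqref{eq:KT} holds for the $n$ training inputs together with $x$. On this event $K_T\succeq\frac12n\kappa I$, and
\[
\|P^\perp x\|^2=\min_a\|x-X^Ta\|^2\ge\min_a\|x_T-X_T^Ta\|^2\ge n\kappa/2 .
\]
Let $\delta$ be the vector supported on the tail with $\delta_T=X_T^TK_T^{-1}Xh$. Then $X\delta=Xh$, and
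\[
\|\delta\|^2=(Xh)^TK_T^{-1}Xh\le\frac{200s^2}\kappa,\qquad
\|h-\delta\|_\Lambda\le s+\sqrt{\lambda_{k+1}}\,\|\delta\|\lesssim s .
\]
The vector $\delta$ depends only on $X$. So, outside a further event of probability $0.01$, we have $|x^T(h-\delta)|\le10\|h-\delta\|_\Lambda\lesssim s$.

Define
\[
x'=P(x+th)+\frac{\|P^\perp(x+th)\|}{\|P^\perp x\|}\,P^\perp x .
\]
By \eqref{eq:inv}, $f(x')=f(x+th)$. Since $h-\delta\in\ker X$, we have $Ph=P\delta$ and $h^TP^\perp x=\delta^TP^\perp x+x^T(h-\delta)$. Therefore
\begin{align*}
\|x'-x\|&\le t\|Ph\|+\frac{\big|\|P^\perp(x+th)\|^2-\|P^\perp x\|^2\big|}{\|P^\perp x\|}\\
&\le3t\|\delta\|+\frac{2t|x^T(h-\delta)|+t^2\|h\|^2}{\sqrt{n\kappa/2}}\ \le\ \frac{Cts}{\sqrt\kappa},
\end{align*}
where the last step uses \eqref{eq:h} and $t\le2\sqrt n$. The constant $C$ does not depend on $c$. With $c=1/C$ we get $\|x'-x\|\le\alpha$ with probability at least $0.97$. Lemma~\ref{lem:shift} gives the lower bound $t^2F(s)/64\gtrsim t^2F(\alpha\sqrt\kappa/t)$.

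\subsection{Part (c)}

We find a direction in $\ker X$ that carries signal, and then show that $\|P^\perp x\|$ does not reveal that signal.

Let $s=\rho/30\ge\lambda_{k+1}$, $h=h^s$ and $D=\sqrt{F(s)}$. Fix data for which \eqref{eq:S} and \eqref{eq:Xh} hold and $f$ is square integrable. This event has probability at least $0.98$. Let $h'$ be supported on the tail with $h'_T=\Lambda_TX_T^TS^{-1}Xh$. Then $Xh'=Xh$ and
\[
\|h'\|_{\Lambda^{-1}}^2=(Xh)^TS^{-1}Xh\le200s^2/\rho^2\le1/4 .
\]
Since $\|\theta_T\|_\Lambda\le D$ and $\|h'\|_\Lambda\le\lambda_{k+1}\|h'\|_{\Lambda^{-1}}$, the vector $g=h-h'$ satisfies
\begin{equation}\label{eq:g}
Xg=0,\qquad\theta^Tg\ge D/2,\qquad\|g\|_{\Lambda^{-1}}\le3/2,\qquad\|g\|_\Lambda\le\rho .
\end{equation}

Let $Q$ project on the tail-supported vectors $u$ with $X\Lambda^{1/2}u=0$ and $\theta^T\Lambda^{1/2}u=0$. Put $B=\Lambda^{1/2}Q\Lambda^{1/2}$, so that $XB=0$ and $B\theta=0$. The range of $Q$ has codimension at most $n+1$ in the tail, so
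\[
\tau:=\E_x[x^TBx]=\tr(Q\Lambda^2)\ge n\rho^2-(n+1)\lambda_{k+1}^2\ge\rho^2 .
\]
With $\varphi$ the density of $N(0,\Lambda)$, define
\[
V(x)=(x^TBx)\,g-(g^Tx)\,Bx,\qquad\psi=-\dv(\varphi V)/\varphi .
\]
We claim that
\begin{equation}\label{eq:stein}
\E_x[f\psi]=0,\qquad\E_x[(\theta^Tx)\psi]=\tau\,\theta^Tg,\qquad\E_x\psi^2\lesssim\tau^2 .
\end{equation}

For the first identity, let $B_j$ be the $j$-th column of $B$ and $\Omega_j=gB_j^T-B_jg^T$. These matrices are skew-symmetric and annihilate the rows of $X$, and $V(x)=\sum_jx_j\Omega_jx$. Hence
\[
\dv(\varphi V)=\sum_j\nabla(x_j\varphi)^T\Omega_jx .
\]
Each summand is a derivative along a group of rotations that fix the row space. It therefore integrates to zero on every sphere on which $Px$ and $\|P^\perp x\|$ are constant. By \eqref{eq:inv}, $f$ is constant on these spheres. Fubini's theorem applies because $f$ is square integrable and each summand is a polynomial times $\varphi$.

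The second identity is integration by parts: $\E_x[(\theta^Tx)\psi]=\E_x\theta^TV=\tau\,\theta^Tg$.

For the third claim, write $x=\Lambda^{1/2}\eta$, $J=Q\Lambda$ and $g_\pm=\Lambda^{\pm1/2}g$. Then $\psi=\eta^Tv-\dv_\eta v$, where
\[
v(\eta)=\|J\eta\|^2g_--(g_+^T\eta)J\eta,\qquad
\nabla v=2g_-(J^TJ\eta)^T-(g_+^T\eta)J-J\eta\,g_+^T .
\]
Gaussian integration by parts gives $\E\psi^2=\E\|v\|^2+\E\tr[(\nabla v)^2]\le\E\|v\|^2+\E\|\nabla v\|_F^2$. We have $\|J\|_F^2=\tau$, $\|J^TJ\|_F\le\tau$, $\E\|J\eta\|^4\le3\tau^2$, $\|g_-\|\le3/2$ and $\|g_+\|^2\le\tau$. Both expectations are thus $O(\tau^2)$, which proves \eqref{eq:stein}.

By Cauchy--Schwarz, $\E_x(f-\theta^Tx)^2\ge(\tau\,\theta^Tg)^2/\E_x\psi^2\gtrsim D^2\gtrsim F(\rho)$. Averaging over the data proves (c).

\subsection{Part (d)}

This is Assouad's argument. Let $\gamma^2=F(s_*)/(8\bar d)$, which is at most $\sigma^2/(4n)$ by \eqref{eq:dbar}. Take $U=I$, $\vartheta_i=\pm\gamma/\sqrt{\lambda_i}$ for $i\le\bar d$, and $\vartheta_i=0$ otherwise. These targets lie in $\Theta$, because
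\[
F_\vartheta(s)\le F(s_*)\min\{1,s^2/s_*^2\}\le F(s).
\]
By Bessel's inequality, the standard risk is at least $\sum_{i\le\bar d}\E\big(\E_x[\hat f(x)\eta_i]-\sqrt{\lambda_i}\vartheta_i\big)^2$. Two targets that differ in one sign give data laws with Kullback--Leibler divergence $2n\gamma^2/\sigma^2\le1/2$, and so with total variation at most $1/2$. Averaged over the signs, each summand is therefore at least $\gamma^2/2$. The total is at least $F(s_*)/16$.\qed

\section{Remaining proofs}\label{app:rest}

\subsection{Upper bound in Theorem~\ref{thm:all}}

By Section~\ref{sec:deduce} we may assume $s_0<\lambda_1$. Let $\beta=\alpha/\sqrt L$, $s_1=C_0s_0$, $s=s_1+\beta^2+\beta\sqrt\kappa$ and $M^2=CLF(s)$. Define
\[
\hat f(x)=x^T\tilde\theta_s+\operatorname{clip}_{[-M,M]}\big(x^T(\tilde\theta_{s_1}-\tilde\theta_s)\big).
\]
Again we may take $U=I$. For $\|\delta\|\le\alpha$,
\[
|\hat f(x+\delta)-x^T\vartheta|\le|x^T(\tilde\theta_s-\vartheta)|+\alpha\|\tilde\theta_s\|+M .
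\]
Since $\alpha^2=L\beta^2$, \eqref{eq:tuned} gives $\ar_\alpha(\hat f)\lesssim L(\ropt+\Psi(\beta))$.

For the standard risk, write $\tilde\theta_s=w+\nu$ as in Appendix~\ref{app:upper}. We have $|\hat f(x)-x^T\tilde\theta_{s_1}|=(|x^T(\tilde\theta_{s_1}-\tilde\theta_s)|-M)_+$, so
\[
|\hat f(x)-x^T\vartheta|\le2|x^T(\tilde\theta_{s_1}-\vartheta)|+|x^T\nu|+\big(|x^T(w-\vartheta)|-M\big)_+ .
\]
The first two terms have mean square $O(\ropt)$, by Theorem~\ref{thm:upper} and \eqref{eq:noise}. Given $X$, the variable $x^T(w-\vartheta)$ is centered Gaussian with variance $\varsigma^2\lesssim\xi^6F(s)$, by \eqref{eq:signal}. The conditional mean square of the third term is at most $2\varsigma^2e^{-M^2/(2\varsigma^2)}$.

On $\{\xi\le\xi_0\}$ this is $O(F(s)e^{-L})$, once the constant in $M$ is large enough. By \eqref{eq:xi}, the complement contributes $O(F(s)e^{-n})$. As $\omega\le\min\{e^L,e^n\}$, we get $\omega\sr(\hat f)\lesssim\omega\ropt+F(s)$. Adding the two bounds, and using \eqref{eq:tuned} and $L\le\omega$, completes the proof.\qed

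\subsection{Proof for Theorem~\ref{thm:ridge}}

Let $u=\kappa+\lambda$, $A=K+n\lambda I$ and $A_{-i}=A-\lambda_iz_iz_i^T$. By the Sherman--Morrison formula,
\[
q_i:=\E[\lambda_iz_i^TA^{-1}z_i]=\E\frac{\chi_i}{1+\chi_i},\qquad\chi_i=\lambda_iz_i^TA_{-i}^{-1}z_i .
\]
By \eqref{eq:KT}, with probability at least $0.99$ all eigenvalues of $A_{-i}$ are at least $nu/2$, and at least $n-k$ of them are at most $2nu$. Since $z_i$ is independent of $A_{-i}$, we have $\chi_i\asymp\lambda_i/u$ with probability at least $1/2$. Thus
\[
q_i\gtrsim\min\{1,\lambda_i/u\},\qquad1-q_i\gtrsim\min\{1,u/\lambda_i\}.
\]
Flipping the signs of columns shows that $\E[X^TA^{-1}X]=\operatorname{diag}(q_i)$. Cauchy--Schwarz gives $q_i^2\le n\,\E[\lambda_i^2z_i^TA^{-2}z_i]$. The bias--variance decomposition and Jensen's inequality now yield
\[
\sr(\hat\theta_\lambda)\ge\sum_i\Big(\lambda_i\theta_i^2(1-q_i)^2+\frac{\sigma^2q_i^2}n\Big)\gtrsim F(u)+\frac{\sigma^2d(u)}n .
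\]
If $u<s_*$, then $d(u)\ge\bar d$ and \eqref{eq:dbar} applies. In either case the right side is $\gtrsim F(u+s_*)$.

On the event \eqref{eq:KT}, at least $n-k$ eigenvalues of $K$ lie in $[n\kappa/2,2n\kappa]$. Hence $\E\|\hat\theta_\lambda\|^2\ge\sigma^2\E\tr(KA^{-2})\gtrsim\sigma^2\kappa/u^2$. This proves \eqref{eq:ridge}.

For the second statement, note that $\rho\le\kappa$, so $s_0\le s_*+\kappa$. If $s_0\ge\lambda_1$, take $s=\infty$. Otherwise take $s=C_0s_0+\kappa$. Theorem~\ref{thm:upper} and \eqref{eq:class} give $\sr(\tilde\theta_s)\lesssim F(s_*+\kappa)$ and $\E\|\tilde\theta_s\|^2\lesssim\|\theta\|^2+F(s)/s\le2\|\theta\|^2$.\qed

\subsection{Proof for Proposition~\ref{prop:subg}}

The statements \eqref{eq:KT}, \eqref{eq:S} and \eqref{eq:Xh} remain valid, and so do symmetrization and part (d). The symmetrized version $\bar\theta$ of a linear-output algorithm is fixed by the reflection $2P-I$, so it lies in the row space of $X$. Take the vectors constructed in parts (a), (b) and (c), with $t=1$ and budget $\beta$. In the three cases respectively,
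\[
\theta^Th\le\|\bar\theta-\theta\|_\Lambda+\beta\|\bar\theta\|,\qquad
\theta^Th\le\|\bar\theta-\theta\|_\Lambda+\|\delta\|\,\|\bar\theta\|,\qquad
\theta^Tg\le\tfrac32\|\bar\theta-\theta\|_\Lambda .
\]
The second uses $\bar\theta^Th=\bar\theta^T\delta$, and the third uses $\bar\theta^Tg=0$. With probability at least $0.98$ we have $\|\delta\|\lesssim\beta$ in case (b), and \eqref{eq:g} in case (c). Squaring, averaging and combining the cases as in Section~\ref{sec:deduce} gives
\[
\sup\big(\sr+\beta^2\E\|\hat\theta\|^2\big)\gtrsim\ropt+\Psi(\beta).
\]
With $\beta=\alpha/\sqrt\omega$ and \eqref{eq:sandwich}, this is the lower bound.

For the upper bound, Theorem~1.1 of \citet{rv} implies that an $n\times\lfloor n/2\rfloor$ matrix with i.i.d.\ centered, unit-variance subgaussian entries has smallest singular value at least $c\sqrt n$, with probability at least $1-Ce^{-cn}$. With Lemma~\ref{lem:gram} and Bernstein's inequality, this gives $\xi\le\xi_0(\sigma_x)$ with probability at least $1-Ce^{-cn}$. On that event, Steps~2 and~3 of Appendix~\ref{app:upper} use no further property of $X$. They give \eqref{eq:tuned} conditionally on $X$.\qed

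\end{document}
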